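# A Speed Limit for the Deterioration of the Generalization Error of the Random Feature Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The test error of a random feature model can rise when training goes on for too long. We ask how fast it can rise relative to its current value. For the deterministic curve that describes gradient flow in high dimension, we prove that the test error divided by $\sqrt t$ never increases, whatever the spectrum, target, noise, width and sample size. Doubling the training time therefore costs at most a factor $\sqrt2$, and this constant is sharp. Over a polynomially long time range, and up to a small error, the same law holds for finite ReLU models with arbitrary labels. For random targets it holds at each individual test point, with deterministic training data.

## 1 Introduction

Besides the number of features $m$ and the number of samples $n$, the performance of a random feature model depends on the training time $t$. Near $m=n$ the final solution of gradient descent generalizes badly. Ma, Wu and E (2020) observed that this damage takes a very long time to appear. For bounded features they proved
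$$\|\hat f_s-f^*\|\le\|\hat f_t-f^*\|+C\sqrt{s-t},\qquad s\ge t,$$
where $\hat f_t$ is the trained model and $f^*$ the target.

This estimate is additive. It allows an accurate model to lose its accuracy within one unit of time, whereas the errors in their experiments stay small for several decades of $t$. They suggested that a user who accepts a fixed multiple of the best error has a wide choice of stopping times. This leads to a multiplicative question. Given the mean squared test error $R(t)$, and nothing else about the problem, how large can $R(s)$ be at a later time?

Boundedness alone gives no answer, as an example in Section 3 shows. When the features concentrate, the answer is the **speed limit**
$$R(s)\le\sqrt{s/t}\;R(t),\qquad 0<t\le s.\tag{1}$$
No property of the model appears in (1). If $t$ is a good stopping time, every time in $[t,C^2t]$ is good up to a factor $C$. Equivalently, raising the error by a factor $C$ requires training at least $C^2$ times as long.

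We prove (1) exactly for the deterministic equivalent of the test error (Theorem 2) and show that it is sharp (Corollary 3). We then transfer it to finite models (Theorem 4). For ReLU features on a high-dimensional sphere it holds with a factor $1+o(1)$ (Corollary 6). Exchanging the roles of inputs and weights gives a version that assumes no data distribution (Theorem 7).

The exponent has a geometric origin. The factor by which ridge regression amplifies errors is an analytic function of the ridge parameter. It maps a slit plane, of angle $2\pi$, into a half-plane, of angle $\pi$.

## 2 Related work

Test error curves of gradient flow were computed by Advani and Saxe (2017) for isotropic data, and by Bodin and Macris (2021, 2022) for random features and general Gaussian covariates. See also Atanasov et al. (2025). The curve $\bar R$ below is the curve of Bodin and Macris (2022), who showed that it can have several ascents and descents.

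Growth like $\sqrt t$ at the interpolation threshold, as $t\to\infty$, is known for particular models (Bordelon and Pehlevan, 2026). Li and Goldenfeld (2026) find the same critical behavior in random feature and linear models. Our result shows that this rate is extremal among all spectra and targets, at every time. Ali et al. (2019) and Wu et al. (2025) prove multiplicative risk bounds of another kind, which compare gradient descent with ridge regression.

The appendix adapts the leave-one-out method, used for ridge regression by Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024), to two complex ridge parameters. Schröder et al. (2024) treat ridge regression with Lipschitz features. The inequality $D<1$ in Lemma 1 is classical (Silverstein and Choi, 1995; Biane, 1997). What is new is the monotonicity that we derive from it.

## 3 Preliminary study

Let $(x_i,y_i)$, $i\le n$, be independent copies of $(x,y)$. Let $B=(b_1,\dots,b_m)$ and $\Phi_{ij}=\phi(x_i;b_j)$. As in Ma et al. (2020), the model $\hat f_t=\sum_ja_j(t)\phi(\cdot;b_j)$ is trained by
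$$\dot a=-\tfrac1{mn}\Phi^T(\Phi a-\mathbf y),\qquad a(0)=0.$$
Put $z=m^{-1/2}(\phi(x;b_j))_{j\le m}$, $w=\sqrt m\,a$, $Z=\Phi/\sqrt m$ and $S=Z^TZ/n$. Then $\dot w=-Sw+Z^T\mathbf y/n$. With $B$ fixed, define
$$\mathcal E(w)=\mathbb E|y-z^Tw|^2,\qquad R(t)=\mathbb E\,\mathcal E(w(t)),$$
where the last expectation is over the training set. Label noise, if there is any, is included in $R$.

**Bounded features are not enough.** Take $m=1$ and $n\ge2$. Let $(z,y)=(1,Y)$ with probability $1/n$ and $(z,y)=(\alpha,1)$ otherwise, where $Y=(1-e^{-1})/\alpha$. Let $t=\alpha^{-2}$ and $\alpha\to0$.

If the first point occurs in the sample, then $S\ge1/n$ and the least squares solution is $Y+O(n\alpha)$, so $w(t)-Y\to0$. With probability at least $1/4$ it does not occur, and then $w(t)=Y$ while $w(2t)=Y+(e^{-1}-e^{-2})/\alpha$. Hence $R(t)$ stays bounded and $R(2t)\to\infty$. Multiplying the labels by $\alpha$ bounds all the data by one and leaves $R(2t)/R(t)$ unchanged.

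**The equivalent curve.** Let $\Sigma=\mathbb Ezz^T$ have positive eigenvalues $\mu_1,\mu_2,\dots$ with orthonormal eigenvectors $v_k$. Set
$$c_k=\mu_k^{-1/2}\,\mathbb E[y\,v_k^Tz],\qquad \mu_0=0,\qquad c_0^2=\min_w\mathcal E(w),\qquad\tau=\frac{\operatorname{tr}\Sigma}n,$$
$$\Lambda(\kappa)=\kappa-\frac1n\sum_{k\ge1}\frac{\kappa\mu_k}{\mu_k+\kappa}.$$
By the Marchenko–Pastur equation (see Silverstein and Choi, 1995), there is a compactly supported probability measure $\rho$ on $[0,\infty)$ such that
$$\kappa(\lambda)=\Big(\int\frac{\rho(d\xi)}{\xi+\lambda}\Big)^{-1}$$
satisfies $\Lambda(\kappa(\lambda))=\lambda$ on $\Omega=\mathbb C\setminus(-\infty,0]$. We write $\kappa_j=\kappa(\lambda_j)$.

**Lemma 1.**

(i) There is a finite, compactly supported positive measure $\nu$ on $[0,\infty)$ such that
$$\kappa(\lambda)=\lambda+\tau-\int\frac{\nu(d\xi)}{\xi+\lambda},\qquad\int\frac{\nu(d\xi)}\xi\le\tau.$$

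(ii) The functions
$$\Gamma(\lambda_1,\lambda_2)=1+\int\frac{\nu(d\xi)}{(\xi+\lambda_1)(\xi+\lambda_2)},\qquad D(\lambda_1,\lambda_2)=\frac1n\sum_{k\ge1}\frac{\mu_k^2}{(\mu_k+\kappa_1)(\mu_k+\kappa_2)}$$
satisfy $\Gamma\cdot(1-D)=1$. In particular $D(\lambda,\bar\lambda)<1$ on $\Omega$.

(iii) For each $\mu\ge0$ there is a probability measure $\rho_\mu$ on $[0,\infty)$ such that
$$\frac{\kappa(\lambda)}{\lambda(\mu+\kappa(\lambda))}=\int\frac{\rho_\mu(d\xi)}{\xi+\lambda}.$$

*Proof.* The function $\kappa$ preserves the upper half-plane. It is real and analytic on the real line outside a compact subset of $(-\infty,0]$, and $\kappa-\lambda\to\tau$ at infinity. Nevanlinna's representation gives the formula in (i). The inequality follows from $\kappa(\lambda)>0$ as $\lambda\downarrow0$.

For (ii), combine $\kappa_1-\kappa_2=(\lambda_1-\lambda_2)\Gamma$ with $\Lambda(\kappa_1)-\Lambda(\kappa_2)=(\kappa_1-\kappa_2)(1-D)$, and use continuity when $\lambda_1=\lambda_2$.

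The left side of (iii) is the reciprocal of $\lambda+\mu\int\frac\lambda{\xi+\lambda}\rho(d\xi)$. So it is analytic on $\Omega$, positive on $(0,\infty)$, and maps the upper half-plane into the lower one. Such a function is a constant plus the Stieltjes transform of a positive measure on $[0,\infty)$ (Schilling et al., 2012, Chapter 7). It is asymptotic to $1/\lambda$, so the constant is zero and the mass is one. ∎

Define
$$h_\mu(t)=\int e^{-\xi t}\rho_\mu(d\xi),\qquad F_{\mu,\xi}(t)=\int_0^te^{-\xi(t-u)}h_\mu(u)\,du,$$
$$\bar R_\mu(t)=h_\mu(t)^2+\int F_{\mu,\xi}(t)^2\,\nu(d\xi),\qquad\bar R(t)=\sum_{k\ge0}c_k^2\,\bar R_{\mu_k}(t).\tag{2}$$
The two terms of $\bar R_\mu$ represent the squared bias and the variance due to a label component with eigenvalue $\mu$. Theorem 4 will show that $\bar R$ approximates $R$.

## 4 Theoretical analysis

A single term $F_{\mu,\xi}^2$ in (2) can grow like $t^2$. The speed limit must therefore come from a restriction on $\nu$, and Lemma 1(ii) supplies it.

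**Theorem 2.** For every $n$, every $\Sigma$, all coefficients $c_k$ and all $t>0$,
$$\bar R'(t)\le\tfrac12\min\{1/t,\ \tau\}\,\bar R(t).$$
In particular, $\bar R(t)/\sqrt t$ is nonincreasing.

*Proof.* It suffices to treat each $\bar R_\mu$. We first consider $\mu=0$ and then reduce the general case to it.

*Step 1: a positive real function.* By Lemma 1(ii),
$$|1-1/\kappa'(\lambda)|=|D(\lambda,\lambda)|\le D(\lambda,\bar\lambda)<1,$$
so $\operatorname{Re}\kappa'>0$ on all of $\Omega$. Thus $\omega\mapsto\kappa'(\omega^2)$ maps the right half-plane into itself and is real for $\omega>0$. By Herglotz's theorem, in the form of Cauer (1932), every such function equals
$$a\omega+\int_{[0,\infty)}\frac{\omega}{\omega^2+\xi}\,M(d\xi),$$
with $a\ge0$ and $M$ a positive measure satisfying $\int(1+\xi)^{-1}dM<\infty$. Here $a=0$, because $\kappa'\to1$ at infinity. Hence
$$\frac{\kappa'(\lambda)}\lambda=\frac1{\sqrt\lambda}\int\frac{M(d\xi)}{\xi+\lambda}.\tag{3}$$

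Let $\hat\nu(u)=\int e^{-\xi u}\nu(d\xi)$ and $\ell(t)=1+\int_0^tu\,\hat\nu(u)\,du$. By Lemma 1(i), the left side of (3) is the Laplace transform of $\ell$. The right side is the transform of the convolution of $(\pi t)^{-1/2}$ with $\int e^{-\xi t}M(d\xi)$. So for almost every $t$,
$$\frac{\ell(t)}{\sqrt t}=\int\!\!\int_0^1\frac{e^{-\xi tu}}{\sqrt{\pi(1-u)}}\,du\,M(d\xi).\tag{4}$$
Since $\ell$ is continuous, $\ell(t)/\sqrt t$ is nonincreasing.

*Step 2: the case $\mu=0$.* Here $h_0\equiv1$. Write $N=\bar R_0$ and $f_\xi(t)=F_{0,\xi}(t)=(1-e^{-\xi t})/\xi$. Then
$$N(t)=1+\int_0^t\!\!\int_0^t\hat\nu(u+v)\,du\,dv=1+\int_0^{2t}\min\{u,2t-u\}\,\hat\nu(u)\,du=\int_1^2\ell(vt)\,\frac{2\,dv}{v^2}.\tag{5}$$
The last equality follows by exchanging the order of integration. By Step 1, $N(t)/\sqrt t$ is nonincreasing. That is, $sN'(s)\le N(s)/2$ for all $s>0$.

*Step 3: a change of time.* Fix $\mu$ and $t$, and write $h=h_\mu(t)$ and $F=F_{\mu,\xi}$. Since $h_\mu$ is positive and nonincreasing,
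$$s:=\frac1h\int_0^th_\mu(u)\,du\ \ge\ t.$$
We compare $\bar R_\mu$ at time $t$ with $N$ at time $s$. As $f_\xi$ is concave,
$$F(t)=hf_\xi(t)+\int_0^te^{-\xi(t-u)}(h_\mu(u)-h)\,du\ \ge\ h\big[f_\xi(t)+e^{-\xi t}(s-t)\big]\ \ge\ hf_\xi(s).$$
This gives $\bar R_\mu(t)\ge h^2N(s)$. It also gives
$$F'(t)=h-\xi F(t)\le h\big(1-\xi f_\xi(s)\big)=hf_\xi'(s).$$

The functions $e^{-\xi(t-u)}$ and $h_\mu(u)$ are monotone in $u$ in opposite directions. Chebyshev's integral inequality therefore yields
$$tF(t)\le f_\xi(t)\,hs\le hs\,f_\xi(s).$$
Since $F\ge0$ and $f_\xi'\ge0$, the last two estimates imply $tF(t)F'(t)\le h^2sf_\xi(s)f_\xi'(s)$. Integrating against $\nu$ and using $h_\mu'\le0$, we obtain
$$t\bar R_\mu'(t)\le h^2sN'(s)\le\tfrac12h^2N(s)\le\tfrac12\bar R_\mu(t).$$

Finally, $2FF'=2F(h-\xi F)\le h^2/(2\xi)$. So Lemma 1(i) gives $\bar R_\mu'\le\tau h^2/2\le\tau\bar R_\mu/2$. ∎

The bound involving $\tau$ rules out appreciable deterioration before times of order $n/\operatorname{tr}\Sigma$. The other bound is attained asymptotically by every model at the interpolation threshold with $c_0\ne0$.

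**Corollary 3.** Suppose that $\Sigma$ has rank $n$, and let $\mu_H$ be the harmonic mean of its positive eigenvalues. Then
$$\bar R(t)\ge c_0^2\sqrt{\mu_Ht/\pi}\qquad\text{for all }t>0.$$
If $c_0\neq0$, then $\bar R(vt)/\bar R(t)\to\sqrt v$ as $t\to\infty$, for every $v\ge1$.

*Proof.* Here $\Lambda(\kappa)=\frac{\kappa^2}n\sum_{k\ge1}(\mu_k+\kappa)^{-1}$. Hence $\sqrt\lambda\,\kappa'(\lambda)\to\sqrt{\mu_H}/2$ as $\lambda\downarrow0$, and by (3) this limit is $M(\{0\})$. By (4) and (5), $N(t)\ge\ell(t)\ge\sqrt{\mu_Ht/\pi}$. If $c_0\ne0$, the nonincreasing function $\bar R(t)/\sqrt t$ thus has a positive limit. ∎

We now return to the actual test error. The following assumption excludes the example of Section 3. In it, $t_0$ is a time at which the effective number of fitted directions is still slightly below $n$.

**Assumption 4.1.** There are $\beta\ge1$, $t_0>0$ and $\varepsilon\le\log^{-2}n$ such that, with $\zeta=n^{-1/2}(\Sigma+1/t_0)^{-1/2}z$:

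1. $\mathbb Ey^2=1$, and the $L^p$ norms of $y$ and $\sqrt{t_0}\,|z|$ are at most $pn^\beta$ for all $p\ge1$;
2. $\mathbb E|\zeta|^2\le\log^{-2}n$;
3. $\mathbb P\big(|\zeta^TW\zeta-\mathbb E\,\zeta^TW\zeta|>\varepsilon\big)\le e^{-\log^2n}$ for every real symmetric $W$ with $\|W\|\le1$.

We measure errors against the nonincreasing function
$$A(t)=\min_w\Big\{\mathcal E(w)+\frac{|w|^2}t\Big\}=\sum_{k\ge0}\frac{c_k^2}{1+t\mu_k}.$$
It is small for smooth targets with clean labels, so the next estimate remains useful when $R$ is small.

**Theorem 4.** Let Assumption 4.1 hold. There is $C=C(\beta)$ such that for $n\ge C$, $L\ge1$ and $\theta=C(L\log n)^C(\varepsilon+n^{-1/3})$,
$$|R(t)-\bar R(t)|\le\theta A(t),\qquad\bar R(t)\le C(1+\tau t)^3A(t),\qquad0<t\le Lt_0.\tag{6}$$
Consequently,
$$R(s)\le\sqrt{s/t}\,\big(R(t)+2\theta A(t)\big),\qquad0<t\le s\le Lt_0.\tag{7}$$

The estimates (6) are proved in the appendix. Inequality (7) follows from them and Theorem 2. The assumption is easily checked in two cases.

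**Lemma 5.** For large $n$, the conditions on $z$ in Assumption 4.1 hold in each of the following cases.

(a) $z$ is a $\varrho$-Lipschitz function of a uniform point of $\mathbb S^{d-1}$, and $r:=d\operatorname{tr}\Sigma/\varrho^2\ge C\log^2n$. Here $t_0=1/(\tau\log^2n)$ and $\varepsilon\le C/\sqrt r$.

(b) $z$ is centered Gaussian, and $t_0$ satisfies condition 2 and $t_0\operatorname{tr}\Sigma\le n^\beta$. Here $\varepsilon\le C/\sqrt n$.

*Proof.* In case (a), $\zeta$ is the image of $z$ under a matrix of norm at most $\sqrt{t_0/n}$. So condition 2 holds, and $\zeta$ has Lipschitz constant at most $\sqrt{d/r}/\log n$. Let $0\preceq W\preceq I$. By Lévy's concentration inequality, $|W^{1/2}\zeta|$ is within $C/\sqrt r$ of its $L^2$ norm, except with probability $\frac12e^{-\log^2n}$. That norm is at most $1/\log n$. Squaring, and splitting a general $W$ into positive and negative parts, gives condition 3 with $\varepsilon=C/(\sqrt r\log n)$.

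In case (b), $\zeta$ has covariance at most $I/n$. Gaussian concentration gives the same conclusion with $r=n/\log^2n$. In both cases the moment bound follows from the concentration of $|z|$. ∎

For the ReLU model, the error term in (7) can be absorbed into $R(t)$. Here $\tau=1/(2nd)$, so the natural time scale of deterioration is $nd$.

**Corollary 6.** Let $\phi(x;b)=\max\{0,b^Tx\}$, with $x$ and the $b_j$ independent and uniform on $\mathbb S^{d-1}$. Let $d\le m,n\le d^\beta$. Let the labels have any law that does not depend on $B$, with $\mathbb Ey^2=1$ and $|y|\le n$. There are $\delta,c>0$, depending only on $\beta$, such that the following holds with probability tending to one over $B$ as $d\to\infty$:
$$R(s)\le(1+d^{-\delta})\sqrt{s/t}\;R(t)\qquad\text{whenever }\ md^{1-\delta}\le s\le nd^{1+\delta},\ \ 0<t\le s.$$
If $m=n$, then also $R(s)\ge c\sqrt{s/(nd)}\;R(nd)$ for $nd\le s\le nd^{1+\delta}$.

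*Proof.* All statements about $B$ below hold with probability tending to one. We have $\varrho^2\le\|B\|^2/m\le C/d$, so Lemma 5(a) applies with $r\ge d/C$. For small $\delta$, Theorem 4 then holds up to time $nd^{1+\delta}$ with $\theta\le d^{-1/4}$.

We claim that
$$\Sigma\succeq\frac c{md}I\qquad\text{and}\qquad\mathcal E(w)\ge\frac c{md}|w|^2\quad\text{for all }w.\tag{8}$$
Fix an even $k>3\beta$. The projection of $\phi(\cdot;b)$ onto the spherical harmonics of degree $k$ is $\sigma_kY_b$, with $\|Y_b\|=1$. We use three standard facts (see Ghorbani et al., 2021).

- $d\sigma_k^2$ converges to the square of the $k$-th normalized Hermite coefficient of ReLU, which is nonzero for even $k$.
- $\langle Y_b,Y_{b'}\rangle$ is the normalized Gegenbauer polynomial at $b^Tb'$. Its absolute value is at most $C_k(|b^Tb'|^k+d^{-k/2})$.
- For a unit harmonic $Y$ of degree $k$, $\mathbb E_b\langle Y,Y_b\rangle^2$ is the reciprocal of the dimension of the space, and so is at most $C_kd^{-k}$.

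Since $|b_i^Tb_j|\le d^{-1/3}$ for all $i\ne j$, the Gram matrix of the $Y_{b_j}$ is at least $I/2$ by Gershgorin's theorem. This proves the first part of (8).

Choose $Y$ so that the degree $k$ component of $\mathbb E[y|x]$ is a multiple of $Y$. By Markov's inequality, $\sum_j\langle Y,Y_{b_j}\rangle^2\le1/4$. Hence
$$\mathcal E(w)\ge\operatorname{dist}\Big(\sigma_k\sum_ja_jY_{b_j},\ \mathbb RY\Big)^2\ge\frac{\sigma_k^2|a|^2}4,\qquad a=\frac w{\sqrt m},$$
which proves the second part.

Applying (8) to the minimizer of $\mathcal E$ gives
$$A(t)\le(1+Cmd/t)\,c_0^2.\tag{9}$$
Also $R(t)\ge c_0^2$ for every $t$. By (6) and (9), $R(s)\le Cd^{4\delta}c_0^2$ in the stated range of $s$. This proves the upper bound when $s/t\ge d^{10\delta}$. Otherwise $t\ge md^{1-11\delta}$, so $A(t)\le Cd^{11\delta}R(t)$, and (7) proves it provided $\delta<1/48$.

If $m=n$, then (6) and (9) give $R(nd)\le Cc_0^2$. Corollary 3, together with (6), (8) and (9), gives $R(s)\ge c\,c_0^2\sqrt{s/(nd)}$. ∎

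So far we have used the concentration of the inputs. Ma et al. (2020) noted that inputs and weights enter the Gram matrix symmetrically. For a random target this symmetry extends to the whole test error curve, so concentration of the weights is enough.

Let $x_1,\dots,x_n$ and a test point $x_0$ be deterministic, and let the $b_j$ be independent copies of $b$. Put $K(x,x')=\mathbb E_b\phi(x;b)\phi(x';b)$, $K_X=(K(x_i,x_j))_{i,j\ge1}$ and $k_0=(K(x_i,x_0))_{i\ge1}$. Let $f^*$ be a random function, independent of $B$, with $\mathbb Ef^*(x)f^*(x')=K(x,x')$, and let $y_i=f^*(x_i)$. Define
$$R_{x_0}(t)=\mathbb E_{B,f^*}\big(\hat f_t(x_0)-f^*(x_0)\big)^2,\qquad A_{x_0}(t)=K(x_0,x_0)-k_0^T(K_X+n/t)^{-1}k_0.$$

**Theorem 7.** Suppose that $m$ is large and that one of the following holds.

(a) $\phi$ is the ReLU feature with $b$ uniform on $\mathbb S^{d-1}$. The $x_i$ are unit vectors, and the training data matrix $X$ has stable rank $r=n/\|X\|^2\ge C\log^2m$. Put $t_0=2md/\log^2m$ and $\varepsilon=r^{-1/2}$.

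(b) $\phi(\cdot;b)$ is a centered Gaussian process, and the data are arbitrary. Let $t_0$ satisfy $\operatorname{tr}K_X(K_X+n/t_0)^{-1}\le m/\log^2m$ and $t_0\operatorname{tr}K_X/n\le m^\beta$. Put $\varepsilon=m^{-1/2}$.

Then for $L\ge1$ and $0<t\le s\le Lt_0$,
$$R_{x_0}(s)\le\sqrt{s/t}\,\Big(R_{x_0}(t)+C(L\log m)^C(\varepsilon+m^{-1/3})\,A_{x_0}(t)\Big).$$

*Proof.* If $\Phi=\sum_i\sigma_iu_iv_i^T$ is the singular value decomposition, then $a(t)=\Psi_t(\Phi)\mathbf y$, where
$$\Psi_t(\Phi)=\sum_{\sigma_i>0}\frac{1-e^{-\sigma_i^2t/(mn)}}{\sigma_i}\,v_iu_i^T.$$
Note that $\Psi_t(\Phi)^T=\Psi_t(\Phi^T)$. The prediction error is linear in $f^*$, so its mean square is unchanged if we replace $f^*$ by $\phi(\cdot;b)$ with a fresh $b$. Transposing,
$$R_{x_0}(t)=\mathbb E_{B,b}\big(\phi(x_0;b)-\phi(X;b)^T\,\Psi_t(\Phi^T)\,\phi(x_0;B)\big)^2.$$
This is the test error at time $t$ of a second model. Its input is $b$, its $m$ samples are the $b_j$, its $n$ features are the $\phi(x_i;\cdot)$, and its label is $\phi(x_0;b)$. For this model $\Sigma=K_X/n$ and $A=A_{x_0}$. In case (a), $\operatorname{tr}\Sigma=1/(2d)$ and we can take $\varrho^2=1/r$. In both cases the normalized label is sub-Gaussian. Now apply Lemma 5 and Theorem 4. ∎

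**Remark 8.** Theorem 7 can be integrated over $x_0$ against any distribution, so the speed limit survives arbitrary covariate shift. Case (b) places no condition on the input dimension. It includes linear random features with Gaussian weights on any data set.

## 5 Discussions

For the equivalent curve, the relative speed of deterioration is at most $1/(2t)$, and the interpolation threshold is the extremal case. Three questions remain about finite models.

The first concerns ReLU features in fixed dimension, such as the experiments of Ma et al. (2020) with $d=10$. There neither inputs nor weights concentrate, and our estimates give no small error term. We do not know whether (1) holds in that case as $n\to\infty$.

The second concerns very long times. Our finite-size results control the expected test error for a polynomial factor beyond $t_0$. They say nothing about the final stage at $m=n$, which is governed by a few extreme singular values.

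The third is whether a similar law holds for stochastic gradient descent, or for networks whose features are trained.

## Appendix A. Resolvent of the Gram matrix

We prove (6). Fix $t\le Lt_0$, and write $A=A(t)$ and $\eta=\varepsilon+n^{-1/3}$.

### A.1 Reduction to ridge regression

Let $\mathcal C$ be the contour $\lambda=(1-|u|+iu)/t$, $u\in\mathbb R$. Put
$$G=(S+\lambda)^{-1},\qquad w_\lambda=GZ^T\mathbf y/n,\qquad g=\mathbb E[zy],\qquad\bar w_\lambda=(\Sigma+\kappa)^{-1}g.$$
A subscript $j\in\{1,2\}$ means evaluation at $\lambda_j\in\mathcal C$. Let $Q(w,w')=\mathbb E[(y-z^Tw)(y-z^Tw')]$, without complex conjugation. Then
$$Q(\bar w_1,\bar w_2)=\sum_{k\ge0}\frac{c_k^2\,\kappa_1\kappa_2}{(\mu_k+\kappa_1)(\mu_k+\kappa_2)}.$$
Define
$$\mathcal I[P]=\frac1{(2\pi i)^2}\int_{\mathcal C}\!\int_{\mathcal C}e^{(\lambda_1+\lambda_2)t}P(\lambda_1,\lambda_2)\frac{d\lambda_1\,d\lambda_2}{\lambda_1\lambda_2}.$$
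The residue theorem gives $w(t)=\frac1{2\pi i}\int_{\mathcal C}e^{\lambda t}w_\lambda\,d\lambda/\lambda$. By Lemma 1(iii), it gives the same formula for $h_\mu$ and $F_{\mu,\xi}$, with $w_\lambda$ replaced by $\frac\kappa{\mu+\kappa}$ and $\frac\kappa{(\mu+\kappa)(\xi+\lambda)}$ respectively. Hence
$$R(t)=\mathcal I\big[\mathbb EQ(w_1,w_2)\big],\qquad\bar R(t)=\mathcal I\big[\Gamma\,Q(\bar w_1,\bar w_2)\big].\tag{10}$$

For $\lambda\in\mathcal C$ we have $t|\lambda|\ge1/\sqrt2$. The convex cone $V_\lambda$ spanned by $1$ and $\lambda$ has angle at most $3\pi/4$. So the modulus of a sum of its elements is at least a constant times the sum of their moduli. The cone contains $\lambda/(\xi+\lambda)$ for every $\xi\ge0$. By Lemma 1(i),
$$\kappa(\lambda)=\lambda+\kappa(0+)+\int\frac\lambda{\xi+\lambda}\frac{\nu(d\xi)}\xi\in\lambda+V_\lambda.$$
With $\chi=t\kappa(1/t)\ge1$, it follows that
$$|\xi+\lambda|\ge c(\xi+1/t),\quad|\mu+\kappa|\ge c(\mu+|\kappa|),\quad c|\lambda|\le|\kappa|\le C\chi|\lambda|,\quad|\Gamma|\le C\kappa'(1/t)\le C\chi.\tag{11}$$
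Thus $|\Gamma Q(\bar w_1,\bar w_2)|\le C\chi^3|t\lambda_1||t\lambda_2|A$. As $\chi\le1+\tau t$, this proves the second estimate in (6). Moreover, condition 2 gives $\Lambda(\kappa)\ge\kappa/2$ for real $\kappa\ge1/t_0$, so $\chi\le2L$.

From now on, $X\lesssim Y$ and $X=O(Y)$ mean
$$|X|\le C(L\log n+t|\lambda_1|+t|\lambda_2|)^CY.$$
The exponential in $\mathcal I$ absorbs powers of $t|\lambda_j|$. By (10), it therefore suffices to show that
$$\mathbb EQ(w_1,w_2)=\Gamma\,Q(\bar w_1,\bar w_2)+O(\eta A).\tag{12}$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $C_pn^{-p}$ for every $p$. The scalar random quantities whose expectations we take are bounded by fixed polynomials in $n$, $L$, $t|\lambda_j|$, $\max_i|y_i|$ and $\max_i\sqrt{t_0}|z_i|$. Also $A\ge(1+t\operatorname{tr}\Sigma)^{-1}$, so $n^{-2\beta}\lesssim A$. By condition 1 and the Cauchy–Schwarz inequality, exceptional events are thus negligible in all the expectations below.

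### A.2 A priori bounds

Let $H=\Sigma+1/t$, $|w|_H=|H^{1/2}w|$ and $\|W\|_H=\|H^{1/2}WH^{1/2}\|$. We have $H^{-1}\preceq L(\Sigma+1/t_0)^{-1}$, so $\operatorname{tr}(\Sigma H^{-1})\lesssim n$. For any complex $W$ independent of $z$, conditions 2 and 3 give, w.o.p.,
$$|H^{-1/2}z|^2\lesssim n,\qquad\tfrac1nz^TWz=\tfrac1n\operatorname{tr}(\Sigma W)+O(\varepsilon\|W\|_H).\tag{13}$$

We use the following matrix Bernstein inequality (Tropp, 2015, Theorem 7.7.1). If $X_i\preceq bI$ are independent, centered and symmetric, and $\sum\mathbb EX_i^2\preceq V$, then for $u\ge\|V\|^{1/2}+b/3$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum X_i\Big)\ge u\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{u^2/2}{\|V\|+bu/3}\Big).$$
Let $\zeta'=\zeta\,\mathbf 1\{|\zeta|^2\le2\log^{-2}n\}$, which equals $\zeta$ w.o.p. Take $X_i=\mathbb E\zeta'\zeta'^T-\zeta_i'\zeta_i'^T$, $b=1/n$, $u=1/4$ and $V=2\log^{-2}n\,(n\mathbb E\zeta\zeta^T+\Pi)$, where $\Pi$ is a rank-one projection. Then $\|V\|\le4\log^{-2}n$ and $\operatorname{tr}V/\|V\|\le n+1$.

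Truncation changes $n\mathbb E\zeta\zeta^T$ negligibly, and deleting two samples changes $\sum\zeta_i'\zeta_i'^T$ by at most $4\log^{-2}n$. So w.o.p. $\Sigma-S\preceq\frac12(\Sigma+1/t_0)$, even with up to two terms deleted from $S$. Hence, also after such deletions,
$$H\preceq2L(S+1/t),\qquad\|G\|_H\lesssim1\qquad\text{w.o.p.}\tag{14}$$

Let $w^\circ$ attain the minimum defining $A$, and let $e^\circ=\mathbf y-Zw^\circ$. Then
$$w_\lambda-w^\circ=-\lambda Gw^\circ+GZ^Te^\circ/n.$$
By (11), (14) and the singular value decomposition of $Z$, we have $|w_\lambda-w^\circ|_H^2\lesssim|w^\circ|^2/t+|e^\circ|^2/n$ w.o.p. Therefore
$$\mathbb E\,\mathcal E(w_\lambda)+\mathbb E|w_\lambda|^2/t\lesssim A.\tag{15}$$
Also $\mathcal E(\bar w_\lambda)\lesssim A$, by (11).

Now let $(z,y)$ denote the last sample. A tilde marks a quantity computed without it, keeping the factor $1/n$. The bound (15) holds for $\tilde w_\lambda$ as well. Put $q=z^T\tilde Gz/n$ and $e=y-z^T\tilde w_\lambda$. Since $\lambda q\in V_\lambda$, we have $|1+q|\ge c$. The Sherman–Morrison formula gives
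$$Gz=\frac{\tilde Gz}{1+q},\qquad y-z^Tw_\lambda=\frac e{1+q},\qquad w_\lambda-\tilde w_\lambda=\frac{\tilde Gz\,e}{n(1+q)}.\tag{16}$$
By (13)–(16),
$$\mathbb E|e|^2\lesssim A,\qquad\mathbb E|w_\lambda-\tilde w_\lambda|_H^2\lesssim A/n.\tag{17}$$

### A.3 Traces of the resolvent

Let $T$ be a function of $\Sigma$ with $\|T\|\lesssim1$, and put $J_T=\frac1n\operatorname{tr}(\Sigma T\tilde G)$. By the Sherman–Morrison formula, (13) and (14), deleting one more sample changes $J_T$ by $O(1/n)$ w.o.p. Burkholder's inequality for the Doob martingale then bounds $\|J_T-\mathbb EJ_T\|_{L^p}$ by $C_p\,O(n^{-1/2})$ for every $p$. With Markov's inequality and (13), this gives
$$\tfrac1nz^TT\tilde Gz=\mathbb EJ_T+O(\eta)\qquad\text{w.o.p.}\tag{18}$$

Let $\kappa_*=\lambda(1+\mathbb EJ_I)$. Then $\kappa_*\in\lambda+V_\lambda$, $|\kappa_*|\lesssim|\lambda|$, and $1+q=\kappa_*/\lambda+O(\eta)$ w.o.p. Multiply $I=\lambda G+SG$ by $U=\frac1n\Sigma T(\Sigma+\kappa_*)^{-1}$ and take the expected trace. By exchangeability and (16),
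$$\operatorname{tr}U=\lambda\,\mathbb E\operatorname{tr}(UG)+\mathbb E\frac{z^T\tilde GUz}{1+q}.$$
Replacing $G$ by $\tilde G$ costs $O(1/n)$. Replacing $1+q$ by $\kappa_*/\lambda$ costs $O(\eta)$, because $z^T\tilde GUz\lesssim1$ w.o.p. Hence
$$\mathbb EJ_T=\frac{\kappa_*}{\lambda n}\operatorname{tr}\big(\Sigma T(\Sigma+\kappa_*)^{-1}\big)+O(\eta).\tag{19}$$
For $T=I$, this says that $\lambda_*:=\Lambda(\kappa_*)=\lambda+O(\eta|\lambda|)$.

We claim that $|\kappa_*-\kappa|\lesssim\eta|\lambda|$. We may assume $|\lambda_*-\lambda|\le|\lambda|/2$, since otherwise $1\lesssim\eta$ and the claim is trivial. Let $D_*=\frac1n\sum_k\mu_k^2/|\mu_k+\kappa_*|^2$. There are two cases, and $D_*<1$ in both.

- If $|\arg\lambda|\ge\pi/4$, then $\operatorname{Im}\lambda_*$ and $\operatorname{Im}\kappa_*$ both have the sign of $\operatorname{Im}\lambda$, and $\operatorname{Im}\lambda_*=(1-D_*)\operatorname{Im}\kappa_*$.
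- If $|\arg\lambda|<\pi/4$, then $\operatorname{Re}\kappa_*>0$ and $|\arg(\lambda_*/\kappa_*)|\le\pi/4+\pi/6$. So $0<\operatorname{Re}(\lambda_*/\kappa_*)\le1-D_*$.

Applying the Cauchy–Schwarz inequality to the divided difference of $\Lambda$, we get
$$|\lambda_*-\lambda|\ge|\kappa_*-\kappa|\Big(1-\sqrt{D_*\,D(\lambda,\bar\lambda)}\Big)\ge\frac{|\kappa_*-\kappa|}{2\Gamma(\lambda,\bar\lambda)}.$$
The claim follows from (11). We can therefore replace $\kappa_*$ by $\kappa$ in (19). Together with (18), this yields, w.o.p.,
$$1+q=\frac\kappa\lambda+O(\eta),\qquad\frac{z^TT\tilde Gz}{n(1+q)}=\frac1n\operatorname{tr}\big(\Sigma T(\Sigma+\kappa)^{-1}\big)+O(\eta).\tag{20}$$

### A.4 The test error

Let $u$ be a vector that depends symmetrically on the samples, and let $\tilde u$ be independent of the last one. Suppose that
$$\mathbb E|\tilde u|_H^2\lesssim A,\qquad\mathbb E|u-\tilde u|_H^2\lesssim A/n.\tag{21}$$
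Then $\mathbb E|u^Tz|^2\lesssim A$, by independence and (13). The normal equation is $\lambda w_\lambda=\frac1n\sum_iz_i(y_i-z_i^Tw_\lambda)$. With exchangeability, (16) and (20), it gives
$$\kappa\,\mathbb E[u^Tw_\lambda]=\frac\kappa\lambda\,\mathbb E\frac{u^Tz\,e}{1+q}=\mathbb E[u^Tz\,e]+O(\eta A).$$
By (15), (17) and (21), the left side equals $\kappa\,\mathbb E[\tilde u^T\tilde w_\lambda]+O(A/\sqrt n)$. By independence, $\mathbb E[\tilde u^Tz\,e]=\mathbb E[\tilde u^T(g-\Sigma\tilde w_\lambda)]$. Hence
$$\mathbb E\big[\tilde u^T(\Sigma+\kappa)(\tilde w_\lambda-\bar w_\lambda)\big]=\mathbb E\big[(u-\tilde u)^Tz\,e\big]+O(\eta A).\tag{22}$$

We apply (22) twice, together with the identity
$$Q(w,w')-Q(w'',w')=-(w-w'')^T(g-\Sigma w').$$
In both applications, (21) follows from the bounds of Section A.2 and Bessel's inequality $|H^{-1/2}(g-\Sigma w)|^2\le\mathcal E(w)$.

First take $\lambda=\lambda_1$ and $u=(\Sigma+\kappa_1)^{-1}(g-\Sigma w_2)$. By (16), and by (20) at $\lambda_2$ with $T=\Sigma(\Sigma+\kappa_1)^{-1}$,
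$$(u-\tilde u)^Tz=-e_2\big(D(\lambda_1,\lambda_2)+O(\eta)\big)\qquad\text{w.o.p.}$$
Write $P=\mathbb EQ(\tilde w_1,\tilde w_2)=\mathbb E[e_1e_2]$. Then (22) becomes
$$P-\mathbb EQ(\bar w_1,\tilde w_2)=DP+O(\eta A).$$

Next take $\lambda=\lambda_2$ and the deterministic vector $u=\tilde u=(\Sigma+\kappa_2)^{-1}(g-\Sigma\bar w_1)$. Then (22) becomes
$$\mathbb EQ(\bar w_1,\tilde w_2)=Q(\bar w_1,\bar w_2)+O(\eta A).$$

Since $(1-D)^{-1}=\Gamma\lesssim1$, we obtain $P=\Gamma Q(\bar w_1,\bar w_2)+O(\eta A)$. Finally, $\mathbb EQ(w_1,w_2)=P+O(A/\sqrt n)$ by (15) and (17). This proves (12), and with it Theorem 4. ∎
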